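# A Short Proof of the O(n²m) Bound for Weighted Even Factors in Odd-Cycle-Symmetric Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of arcs is an even factor if its components are directed paths and directed cycles of even length. A weighted digraph is odd-cycle-symmetric if every odd cycle can be reversed without changing its weight. For such a weighted digraph with n vertices and m arcs, Takazawa (2005) stated that a combinatorial algorithm finds a maximum weight even factor in O(n²m) time, together with an optimal dual solution that is integral when the weights are.

We give a short self-contained proof of this theorem. The algorithm moves a single root by exchanging arcs and maintains no alternating forest. One identity for the duality gap proves optimality and also bounds the number of iterations.

## 1 Introduction

Cunningham and Geelen [2, 3] defined path-matchings, and then even factors, as generalizations of matchings. Finding a maximum even factor is NP-hard in general. For odd-cycle-symmetric digraphs, Pap [7] solved the problem by shrinking odd cycles. Babenko [1] reduced the running time of that method to $O(n^2(m+n\log n))$ by binary search, and to $O(n^3\log n)$ by a procedure that repairs the alternating forest.

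For odd-cycle-symmetric weighted digraphs, Király and Makai [6] gave a linear program with integral primal and dual optima. Takazawa [8] combined the methods of Edmonds [4] and Pap into a primal-dual algorithm and stated the bound $O(n^2m)$. His count of dual changes relies on the labelled part of an alternating forest growing between augmentations. This is delicate, because a shrinking alters the even factor and can destroy the forest (see [1]). The bound of the journal version [9] is $O(n^3m)$, as recorded in [1], and the later general framework [10] also has an $n^3m$ term.

This paper proves the $O(n^2m)$ bound for all odd-cycle-symmetric weighted digraphs, including dual integrality for integral weights. The proof remains primal-dual, with two simplifications.

* No forest or labels have to survive a shrinking or an expansion. Each iteration begins with an ordinary reachability search. Progress follows from weak duality: if a former root were unreachable, a dual change would make a duality gap negative (Lemma 4.1).
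* Extending the search, augmenting, and leaving a vertex without an outgoing arc become a single operation, an exchange along one path.

Several ingredients are borrowed. Shrinking and expanding are Pap's [7]. The dual change and the argument of Proposition 3.1 come from [8], and using one root at a time is customary in the Hungarian method. The binary search is Babenko's [1], to which we add a compression that removes the logarithm. The closest relative of Lemma 4.1 is an unweighted reachability lemma in the appendix of [1], which also uses pendant arcs. For matchings, Gabow [5] interprets dual variables as weights of optimal subgraphs in a similar spirit. None of these results is assumed below.

## 2 The Weighted Even Factor Problem

Let $G=(V,A)$ be a loopless digraph with $n=|V|$ and $m=|A|$, and let $w\in\mathbb R^A$. We discard isolated vertices, so $n\le 2m$. Paths and cycles are directed and simple, and their parity is that of their number of arcs. An *even factor* is an arc set with all in- and out-degrees at most one and with no odd cycle. The pair $(G,w)$ is *odd-cycle-symmetric* if, for each odd cycle $C$, some cycle $\bar C$ visits the same vertices in the opposite order and has the same weight.

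We write $A[U]$ for the set of arcs with both ends in $U$, and $\partial^+N$ and $\partial^-N$ for the sets of tails and heads of an arc set $N$. The arcs leaving and entering $v$ form $\delta^+(v)$ and $\delta^-(v)$. The sum of a vector $x$ over a set $F$ is $x(F)$. In the following dual pair from [6], $U$ ranges over the odd subsets of $V$.

$$
\begin{aligned}
\text{(P)}\quad&\max\ wx &&\text{s.t. } x(\delta^+(v))\le1,\quad x(\delta^-(v))\le 1,\quad x(A[U])\le|U|-1,\quad x\ge0;\\
\text{(D)}\quad&\min\ \pi^+(V)+\pi^-(V)+\sum_U y_U(|U|-1) &&\text{s.t. } c\ge0,\quad \pi^+,\pi^-,y\ge0.
\end{aligned}
$$

Here the *slack* of an arc $e=uv$ is

$$c_e=\pi^+_u+\pi^-_v+\sum_{U\ni u,v}y_U-w_e,$$

and $e$ is *tight* if $c_e=0$. Every even factor is feasible for (P), since $|U|$ arcs inside an odd set $U$ would partition it into cycles, one of them odd. The algorithm will also prove the following.

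**Theorem 2.1** (Király and Makai [6]). *Let $(G,w)$ be odd-cycle-symmetric. Then (P) has an integral optimum. If $w$ is integral, (D) has an integral optimum in which the sets $U$ with $y_U>0$ form a laminar family, and each induces a strongly connected digraph whose arcs all have reverse arcs.*

Form $G^*$ by adding, for each $v\in V$, a new vertex $v^*$ and an arc $vv^*$ of weight zero. This creates no cycle. Let $V^*$ be the set of new vertices. Each has a variable $\pi^-_{v^*}$, and we allow $\pi^+$ to be negative until the last step.

The *gap* of an even factor $N$ of $G^*$ is

$$g(N)=\pi^+(\partial^+N)+\pi^-(V\cup V^*)+\sum_Uy_U(|U|-1)-w(N).\tag{2.1}$$

Summing the slacks over $N$ gives, for arbitrary $\pi$ and $y$,

$$g(N)=c(N)+\sum_{v\notin\partial^-N}\pi^-_v+\sum_Uy_U\bigl(|U|-1-|N\cap A[U]|\bigr).\tag{2.2}$$

## 3 A Primal-Dual Algorithm

From now on $(G,w)$ is odd-cycle-symmetric. The algorithm keeps a laminar family $\mathcal F$ of subsets of $V$, called *blossoms*. The maximal blossoms and the remaining single vertices of $G^*$ are the *nodes*. The arcs of $G^*$ joining different nodes form a digraph $H$ on the nodes.

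A blossom is created as the union of the nodes on an odd cycle $C$ of $H$, which become its *children*. It stores $C$ and a reverse cycle $\bar C$. Only maximal blossoms are ever removed. Thus every blossom has odd size and at least three children, and $|\mathcal F|\le n/2$.

There are $n$ *phases*, each adding one vertex to a set $S\subseteq V$. We keep an even factor $M$ of $H$ with these invariants.

* **(I1)** We have $c,\pi^-,y\ge0$, and $y$ vanishes outside $\mathcal F$. The arcs of $M$ and of the stored cycles are tight.
* **(I2)** All blossoms lie in $S$. The nodes that $M$ leaves are exactly the nodes contained in $S$, except, during a phase, for one node called the *root*.
* **(I3)** Each node that $M$ does not enter contains a vertex $v$ with $\pi^-_v=0$.

**Expanding.** Let $X,Y$ be children of a blossom $U$, possibly equal. As $C$ is odd, $C$ or $\bar C$ contains an even path from $X$ to $Y$, which is empty if $X=Y$. The children off this path are consecutive and even in number, so disjoint 2-cycles from $C\cup\bar C$ cover them.

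To *expand* a maximal blossom $U$, remove it from $\mathcal F$ and add this path and these 2-cycles to $M$. Here $X$ is the child that $M$ enters and $Y$ is the child that $M$ leaves. If $M$ does not enter $U$, let $X$ contain a vertex with $\pi^-=0$. If $U$ is the root, choose $Y$ freely as the new root.

The added arcs enter every child but $X$ and leave every child but $Y$, and a cycle through $U$ gains an even number of arcs. Hence $M$ remains an even factor of tight arcs satisfying (I2) and (I3).

The algorithm is as follows.

**Step 0 (Initialization).** Let $S$, $\mathcal F$ and $M$ be empty. Set $y=0$, $\pi^-=0$ and $\pi^+_v=W$ for all $v\in V$, where $W$ is the largest arc weight in $G^*$.

**Step 1 (New phase).** If $S=V$, go to Step 5. Otherwise add a vertex of $V\setminus S$ to $S$. It is the root.

**Step 2 (Search).** Let $R$ be the set of nodes reachable from the root by repeating the following move: traverse a tight arc of $H$ forwards, then an arc of $M$ backwards. Let $T$ be the set of nodes entered by arcs of $M$ with tail in $R$. Let $B$ be the set of arcs of $H$ with tail in $R$ and head not in $T$.

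**Step 3 (Dual change).** Let $\varepsilon$ be the least of the numbers $c_e$ for $e\in B$ and $y_U$ for blossoms $U\in T\setminus R$.

* For each node of $R$, subtract $\varepsilon$ from $\pi^+$ on its vertices and, if it is a blossom, add $\varepsilon$ to its $y$.
* For each node of $T$, add $\varepsilon$ to $\pi^-$ on its vertices and, if it is a blossom, subtract $\varepsilon$ from its $y$.

If some $e\in B$ is now tight, go to Step 4. Otherwise expand one blossom $U\in T\setminus R$ with $y_U=0$ and go to Step 2.

**Step 4 (Exchange).** The search provides distinct nodes $X_0,\dots,X_{k-1}$, leading from the root to the tail of $e$. The move from $X_{i-1}$ to $X_i$ uses an arc $e_i$ forwards and an arc $f_i\in M$ backwards. Put $e_k=e$. If $M$ enters the head node of $e$, let $f_k$ be the entering arc and $X_k$ its tail node. Define

$$M_0=M,\qquad M_i=M_{i-1}+e_i-f_i\quad(1\le i\le k),$$

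omitting $f_k$ if it does not exist.

* **(a)** If $M_k$ has no odd cycle, set $M:=M_k$. If $f_k$ exists, go to Step 2 with root $X_k$. Otherwise the phase ends; go to Step 1.
* **(b)** Otherwise find $i$ such that $M_{i-1}$ has no odd cycle and $M_i$ has an odd cycle $C$. Set $M:=M_{i-1}\setminus C$. *Shrink* the nodes of $C$ into a new blossom with $y=0$, storing $C$ and a tight reverse cycle. Go to Step 2 with this blossom as the root.

**Step 5 (Output).** Expand all blossoms and delete the arcs $vv^*$ from $M$. Add $\pi^-_{v^*}$ to $\pi^+_v$ for each $v\in V$, and discard $V^*$.

By (I2), the nodes of $R$ lie in $S$, and

$$|T|=|R|-1.\tag{3.1}$$

The number $\varepsilon$ is finite, because $vv^*\in B$ for every vertex $v$ of the root. We now check that the reverse cycle in Step 4(b) exists and that the invariants hold.

**Proposition 3.1.** *Under (I1), every odd cycle $C$ of tight arcs in $H$ has a reverse cycle of tight arcs in $H$.*

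*Proof.* Repeatedly replace a blossom on the cycle by the even path between the children at which the cycle enters and leaves it. This yields an odd cycle $D\supseteq C$ of tight arcs in $G$. The cycles $D$ and $\bar D$ have the same weight, the same vertices, and the same number of arcs in each $A[U]$. Hence $c(\bar D)=c(D)=0$, and $c\ge0$ makes every arc of $\bar D$ tight. Its arcs between different nodes form the required cycle. □

**Proposition 3.2.** *Whenever Step 1 or Step 2 begins, $M$ is an even factor of $H$ and (I1)–(I3) hold.*

*Proof.* Steps 0 and 1 are immediate, and expansions were treated above.

**(Dual change)** The slack of an arc inside a node is unchanged, since the changes of $\pi$ and $y$ cancel. An arc of $H$ loses $\varepsilon$ if its tail is in $R$, and gains $\varepsilon$ if its head is in $T$. So slack decreases only on $B$, and the choice of $\varepsilon$ keeps $c,y\ge0$.

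An arc of $M$ has its tail in $R$ exactly when its head is in $T$, so it stays tight. The arcs $e_1,\dots,e_{k-1}$ run from $R$ to $T$ and also stay tight. Finally, $\pi^-$ changes only by growing on nodes that $M$ enters, which preserves (I3).

**(Exchange)** If $X_k$ exists, it lies outside $R$, because the head of $e$ is not in $T$. Thus the nodes $X_i$, and hence the arcs $f_i$, are distinct. The $i$th exchange gives $X_{i-1}$ a leaving arc and takes away that of $X_i$, if $X_i$ exists. It keeps all in- and out-degrees at most one, and entered nodes remain entered. Hence each $M_i$ satisfies (I1)–(I3), with root $X_i$ or with no root. This settles (a).

In (b), the cycle $C$ contains $e_i$, and its nodes lie in $S$. No arc of $M_i\setminus C$ meets a node of $C$, so the only arc of $M_{i-1}\setminus C$ that can do so is $f_i$. If $f_i$ exists, its head is on $C$, and its tail $X_i$ is off $C$ because $M_i$ does not leave $X_i$. Therefore no arc of the new $M$ leaves the new blossom. So shrinking creates no cycle, and (I2) holds. If $f_i$ does not exist, the head node of $e_i$ supplies the vertex required by (I3). Proposition 3.1 gives (I1). □

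**Proposition 3.3.** *Under (I1)–(I3), expanding all blossoms gives an even factor $N$ of $G^*$ with $g(N)=0$ and $|N\cap A[U]|=|U|-1$ for all $U\in\mathcal F$. Between phases, $\partial^+N=S$. During a phase, we can obtain $\partial^+N=S-v$ for any prescribed vertex $v$ of the root.*

*Proof.* When expanding the root, choose the child containing $v$ as the new root. Then (I2) gives the claim on $\partial^+N$. Expanding a blossom with $t$ children adds $t-1$ arcs between them, so by induction $N$ has $|U|-1$ arcs inside each blossom $U$. Together with tightness and (I3), this makes every term of (2.2) zero. □

In Step 5 we thus obtain $N$ with $\partial^+N=V$ and $g(N)=0$. The final value of $\pi^+_v$ is $\pi^+_v+\pi^-_{v^*}=c_{vv^*}\ge0$, and no slack on $A$ decreases. So the output is feasible for (D). By (2.1), its objective value is $w(N)=w(N\cap A)$. Hence the even factor $N\cap A$ and the dual solution are both optimal.

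## 4 Complexity Analysis

Fix a phase. An *iteration* starts at Step 2 and lasts until the next Step 1 or Step 2. Call a vertex *visited* once it has belonged to the root at the start of an iteration of this phase.

**Lemma 4.1.** *If no arc of $B$ is tight in Step 2, then every visited vertex lies in a node of $R$.*

*Proof.* Suppose not. Among the visited vertices outside the nodes of $R$, let $v$ be one that belonged to the root most recently, say at the start of iteration $t$. Proposition 3.3, applied at that moment, gives an even factor $N$ with $\partial^+N=S-v$ and $g(N)=0$. Keep $N$ fixed.

Consider the effect on (2.1) of any dual change of this phase, with its own sets $R$ and $T$. A node $X\in T$ contributes $\varepsilon|X|-\varepsilon(|X|-1)=\varepsilon$. Likewise, a node of $R$ contributes $-\varepsilon$, unless it contains $v$, when it contributes $0$. By (3.1), $g(N)$ is unchanged if $v$ lies in a node of $R$, and drops by $\varepsilon$ otherwise. In particular, $g(N)\le0$ now.

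For the sake of argument, make the current dual change with $\varepsilon=\min_{e\in B}c_e>0$, ignoring the bounds on $y$. Then $g(N)<0$, while $c\ge0$ and $\pi^-\ge0$ still hold.

A value $y_U$ can become negative only for a blossom $U\in T\setminus R$. Such a blossom was present at the start of iteration $t$. Otherwise it would have been the root at the start of a later iteration, contrary to the choice of $v$. By Proposition 3.3, the coefficient of this $y_U$ in (2.2) is zero. All terms of (2.2) are therefore nonnegative, a contradiction. □

**Proposition 4.2.** *A phase has at most $2n+1$ iterations.*

*Proof.* An iteration that does not end the phase moves the root in Step 4(a), expands a blossom, or shrinks a cycle.

**(Moving the root)** Since $X_k\notin R$, the arc $e$ was not tight in Step 2. Thus $\varepsilon>0$, and no arc of $B$ was tight. By Lemma 4.1, the new root $X_k$ contains no previously visited vertex. This happens at most $n$ times.

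**(Expanding)** No arc of $B$ is tight after the dual change, so none was before it. By Lemma 4.1, the expanded blossom contains no visited vertex, and hence was not created in this phase. This happens at most $n/2$ times.

**(Shrinking)** By the previous case, the blossoms created in this phase stay in $\mathcal F$ throughout it. There are at most $n/2$ of them. □

We store $\mathcal F$ by its parent–child relation, from which the node containing each vertex is found in $O(n)$ total time. An arc of $H$ lies in no blossom, so its slack takes constant time to compute. The search, the dual change, an expansion and a shrinking each take $O(m)$ time. In particular, $\bar C$ is found by one scan of the tight arcs, and $M_k$ is tested by tracing its paths and cycles.

It remains to find the index $i$ in Step 4(b) in $O(n)$ time. Use binary search, keeping $l<h$ such that $M_l$ has no odd cycle and $M_h$ has one. Each $M_j$ with $l\le j\le h$ consists of $M_l\cap M_h$ and some of the arcs $e_t,f_t$ with $l<t\le h$. Retain only the end nodes of these latter arcs. Replace each path of $M_l\cap M_h$ between consecutive retained nodes by one arc recording its parity, and discard the rest of $M_l\cap M_h$.

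A cycle of $M_j$ either survives with its parity, or lies in $M_l$ and is even. The compressed digraph has size $O(h-l)$. Working in it, we test the middle index, replace $l$ or $h$, and compress again, all in $O(h-l)$ time. The interval halves each time, so the total is $O(n)$.

There are $n$ phases of $O(n)$ iterations, each taking $O(m)$ time, and Step 5 makes at most $n/2$ expansions. This proves the main theorem.

**Theorem 4.3.** *For every odd-cycle-symmetric weighted digraph $(G,w)$, the algorithm computes a maximum weight even factor and an optimal solution of (D) in $O(n^2m)$ time.*

## 5 Concluding Remarks

The only arithmetic performed on weights and dual variables is addition, subtraction and comparison, so the algorithm is fully combinatorial. The numbers also stay small. The quantity $\pi^+(V)+\pi^-(V\cup V^*)+\sum_Uy_U(|U|-1)$ starts at $nW$, is nonnegative by (I1), and drops by $\varepsilon$ in each dual change by (3.1). So the values $\varepsilon$ sum to at most $nW$, and the algorithm is strongly polynomial.

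Theorem 2.1 follows as well. The output even factor is an integral optimum of (P). The dual optimum is integral when $w$ is, and $y$ is supported on the laminar family of blossoms present before Step 5. For vertices $a,b$ of such a blossom $U$, substituting even paths as in Proposition 3.1 gives an even path from $b$ to $a$ inside $U$. Hence $U$ induces a strongly connected digraph, and every arc $ab\in A[U]$ lies on an odd cycle and so has a reverse arc.
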